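# A SHARP COMPLEXITY THRESHOLD FOR THE UPDATING RULE OF SMOOTHING METHODS FOR NONNEGATIVE $\ell_2-\ell_p$ OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothing active set method of Zhang and Chen reduces the smoothing parameter $\mu$ once the projected gradient of the smoothed objective has norm at most $\gamma\mu$. We determine how far this tolerance can be tightened for the nonnegative $\ell_2-\ell_p$ model with their smoothing function, normalized so that the matrix has norm at most one and the penalty has weight one. Fix rational numbers $p\in(0,1)$ and $\alpha,\gamma>0$, and let the data and $\mu\in(0,1]$ be given in binary. We prove that a point whose projected gradient has norm at most $\gamma\mu^\alpha$ can be computed in polynomial time if $\alpha\le 2(1-p)^2/p$, and that computing one is CLS-hard if $\alpha>2(1-p)^2/p$. Hence, unless all of CLS is solvable in polynomial time, the original rule can be met in polynomial time exactly when $p\le 1/2$, and at $p=1/2$ its exponent cannot be increased. The lower bound applies to every inner solver and to other common smoothings of the penalty.

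**Key words.** Non-Lipschitz, smoothing method, projected gradient, active set method, CLS-hardness

**AMS subject classifications.** 90C26, 90C60, 68Q17, 65K10

## 1. Introduction

Smoothing methods are a standard tool for non-Lipschitz optimization [1, 5, 14, 16, 17]. They solve a sequence of smooth problems inexactly, and an updating rule decides when to move to the next one. In the smoothing active set method of Zhang and Chen [17], the rule asks that the projected gradient of Calamai and Moré [3] be bounded by a multiple of the smoothing parameter. Zhang and Chen proved that their inner solver meets this rule after finitely many steps, and observed that any solver which drives a subsequence of projected gradients to zero can take its place. For the $\ell_2-\ell_p$ model, they showed that the accumulation points are limiting stationary points. They did not estimate the work needed to meet the rule.

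Most complexity bounds for related methods are polynomial in the reciprocal of the accuracy $\epsilon$. Liu et al. [14] obtained $O(\epsilon^{p-4})$ iterations for composite $\ell_p$ minimization over a polyhedron, and Wang and Chen [16] recently obtained the same order on manifolds. Bian, Chen and Ye [2] reached scaled second-order stationary points in $O(\epsilon^{-3/2})$ iterations. Such bounds are exponential in the number of digits of $\epsilon$. Ge, He and He [11] found an $\epsilon$-KKT point in $O(\log\epsilon^{-1})$ iterations from certain initial points. Their result concerns the unsmoothed problem, where a variable at zero never has to be released.

On the negative side, Chen et al. [6] proved that global minimization of the $\ell_2-\ell_p$ model and of a smoothed version is strongly NP-hard. Fearnley et al. [10] proved that finding a KKT point of a box-constrained quadratic program is complete for the class CLS of [8]. This class equals PPAD $\cap$ PLS [9] and is widely believed to contain problems with no polynomial time algorithm. We know of no earlier result that locates the tolerance at which the subproblems of an $\ell_p$ smoothing method become intractable.

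We locate it for the model
$$\min\ f(x):=\|Ax-b\|^2+\tau\sum_{i=1}^n |x_i|^p\quad\text{s.t.}\quad x\in\Omega:=R^n_+, \tag{1.1}$$
where $0<p<1$, with the smoothing function of [17],
$$\tilde f(x,\mu)=\|Ax-b\|^2+\tau\sum_{i=1}^n\varphi_\mu(x_i),\qquad 
\varphi_\mu(t)=\begin{cases}t^p,& t\ge\mu,\\ \big(\frac{t^2}{2\mu}+\frac\mu2\big)^p,&0\le t<\mu.\end{cases} \tag{1.2}$$
A tolerance has meaning only after units are fixed. Scaling the objective and the variables, we assume
$$\|A\|\le1,\qquad\tau=1. \tag{1.3}$$
For fixed rational numbers $p\in(0,1)$ and $\alpha,\gamma>0$, we study the following problem. Given rational $A$, $b$ and $\mu\in(0,1]$ in binary, find a rational $x\in\Omega$ with
$$\|\nabla_\Omega\tilde f(x,\mu)\|\le\gamma\mu^\alpha. \tag{1.4}$$
The rule of [17] is the case $\alpha=1$. We show that the complexity of (1.4) changes at
$$\alpha^*=\frac{2(1-p)^2}{p}. \tag{1.5}$$
For example, $\alpha^*=8/3$, $1$ and $1/3$ for $p=1/3$, $1/2$ and $2/3$. The borderline case $p=1/2$ is the one used in the experiments of [17].

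The value (1.5) comes from comparing two quantities. The largest slope of $\varphi_\mu$ is of order $\mu^{p-1}$, so releasing a variable against this slope lowers the objective by about $\mu^{2p-2}$. At tolerance $\epsilon$, slopes below $\epsilon$ can be ignored, and the remaining nonconvexity of $t^p$ has size about $\epsilon^{-p/(1-p)}$. The two quantities agree when $\epsilon=\mu^{\alpha^*}$.

In section 2 we prove that (1.4) is CLS-hard for $\alpha>\alpha^*$ (Theorem 2.5). The main difficulty is that the steep penalty can hold variables near zero and so create unwanted solutions. We exclude these by a cascade of slack variables. In section 3 we give an active set method that solves (1.4) in polynomial time for $\alpha\le\alpha^*$ (Theorem 3.7), with no assumption on the rank or conditioning of $A$. Section 4 draws the consequences for the smoothing method as a whole.

We use the following notation. The Euclidean and spectral norms are written $\|\cdot\|$, and $\mathbf 1$ is the vector of ones. For an index set $S$, $x_S$ is a subvector and $A_S$ is a column submatrix. For a differentiable function $G$, the projected gradient $\nabla_\Omega G(x)$ has $i$th entry $-\partial_iG(x)$ if $x_i>0$ and $\max\{-\partial_iG(x),0\}$ if $x_i=0$. Running times refer to the Turing model.

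## 2. A lower bound above the threshold

In this section $\alpha>\alpha^*$, and $\varphi_\mu$ may be any family with the following properties.

**Assumption 2.1.** There is $C_0>0$ such that, for every $\mu\in(0,1]$, the function $\varphi_\mu$ is continuously differentiable on $[0,\infty)$ and
$$0\le\varphi_\mu'(t)\le C_0\mu^{p-1}\quad(t\ge0),\qquad|\varphi_\mu'(t)-pt^{p-1}|\le C_0t^{p-2}\quad(t\ge1).$$

The assumption holds for (1.2), for $(t+\mu)^p$, and for $(t^2+\mu^2)^{p/2}$. We reduce from the following problem.

**Theorem 2.2** (Fearnley et al. [10]). *Given a rational symmetric matrix $M$, a rational vector $a$ and a rational $\delta>0$ in binary, it is CLS-complete to find $z\in[0,1]^n$ such that, for all $i$,*
$$(Mz+a)_i\le\delta\ \text{ if } z_i>0,\qquad (Mz+a)_i\ge-\delta\ \text{ if } z_i<1. \tag{2.1}$$

Dividing $M$, $a$ and $\delta$ by a common number, we may assume that $\|a\|_\infty\le1$ and that every absolute row sum of $M$ is at most one.

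### 2.1. Structure of the hard instances

Let $s=\lceil6/p\rceil$. The condition $\alpha>\alpha^*$ says that $2(1-p)/p<\alpha/(1-p)$. Take positive integers $P,N$ with $P/N$ strictly between these two numbers. After multiplying $P$ and $N$ by a suitable large integer, we have
$$(1-p)(N+1)+s+1\le\frac{pP}2,\qquad(1-p)P+6\le\alpha N, \tag{2.2}$$
and both $pP/2$ and $J:=(P-pP/2)/s$ are positive integers.

In this section the constants in $O(\cdot)$ depend only on $p,\alpha,\gamma,C_0$ and the fixed integers $P,N$. Let $\Theta$ be a power of two that exceeds a sufficiently large constant of this kind. Put $\theta=1/\Theta$ and
$$d=\Theta^P,\qquad D_j=\Theta^{pP/2+sj}\quad(0\le j\le J),\qquad E=p(1-p)d^p\Theta^{2p-4}.$$
Thus $D_0^2=d^p$ and $D_J=d$. One instance will serve for all
$$\mu\in[\Theta^{-N-1},\Theta^{-N}]. \tag{2.3}$$
For these $\mu$ we have $\varphi_\mu'\le F:=C_0\Theta^{(1-p)(N+1)}$ and $\gamma\mu^\alpha\le\epsilon:=\gamma\Theta^{-\alpha N}$. Since $\theta^2E\ge p(1-p)d^p\Theta^{-6}$ and $sp\ge6$, the inequalities (2.2) give $\epsilon\le F=O(\theta D_0)$ and
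$$FD_0+\epsilon d+D_{J-1}^p=O(\theta^2E),\qquad FD_{j+1}=O(\theta D_j^2),\qquad E\Theta^2\le\theta^{2-2p}D_0^2. \tag{2.4}$$

The variables are $x=(y,v,u^0,\dots,u^{J-1})\in R_+^{(J+2)n}$, and we write
$$z=y/d-\Theta^2\mathbf 1.$$
Let $B=I+\theta M/2$ and $\kappa=\Theta^2/(1-p)$. Choose a rational $\beta>0$ with $|2\beta^2-E|\le\theta^4E$. Define $A$ and $b$ by
$$\|Ax-b\|^2=\beta^2\|Bz+B^{-1}(\theta a-\kappa\mathbf 1)\|^2+\frac14\|v-D_0(\mathbf 1-z)\|^2+\frac14\sum_{j=0}^{J-1}\|u^j-D_j(z+j\mathbf 1)\|^2. \tag{2.5}$$
These data are rational and can be computed in time polynomial in $\log\Theta$ and the length of $(M,a)$. The columns of $A$ belonging to $v$ and the $u^j$ form a matrix of norm $1/2$. Those belonging to $y$ form a matrix of norm $O(D_{J-1}/d)=O(\theta)$. Hence $\|A\|\le1$.

Squared residuals with widely separated weights are a familiar device in such reductions; see [10]. Here the first term of (2.5) and the concave penalty on $y$ together reproduce the quadratic program. The variables $u^0$ and $v$ impose $0\le z\le\mathbf 1$ approximately. The variables $u^1,\dots,u^{J-1}$ are walls of increasing stiffness at $z_i=-1,-2,\dots$. Each wall is strong enough to pull $z_i$ away from the next, and the last one pulls $y_i$ away from zero.

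### 2.2. Hardness analysis

Let $\mu$ satisfy (2.3), and let $x$ satisfy (1.4). Write
$$\Gamma_i:=d\,\frac{\partial\tilde f}{\partial y_i}(x,\mu)=Q_i+d\varphi_\mu'(y_i)+V_i+\sum_{j=0}^{J-1}U_{ij}, \tag{2.6}$$
where
$$Q=2\beta^2(B^2z+\theta a-\kappa\mathbf 1),\quad V_i=\tfrac12D_0\big(v_i-D_0(1-z_i)\big),\quad U_{ij}=\tfrac12D_j\big(D_j(z_i+j)-u^j_i\big).$$
By (1.4),
$$\Gamma_i\ge-\epsilon d\ \text{ for all } i,\qquad\Gamma_i\le\epsilon d\ \text{ if } y_i>0. \tag{2.7}$$

**Lemma 2.3.** *For all $i$ and $0\le j<J$,*
$$V_i=\tfrac12D_0^2\max\{z_i-1,0\}+O(\theta^2E),\qquad U_{ij}=\tfrac12D_j^2\min\{z_i+j,0\}+O(FD_j).$$
*Moreover, $U_{ij}=O(\theta^2E)$ if $z_i+j\ge1/2$.*

*Proof.* Let $u=u_i^j$, $t=D_j(z_i+j)$ and $\rho=(t-u)/2$. Then $U_{ij}=D_j\rho$, and the partial derivative of $\tilde f$ in $u$ is $\varphi_\mu'(u)-\rho$. If $u=0$, then (1.4) gives $\rho=t/2\le2F$. If $u>0$, then $|\rho|\le2F$ and $t/2>\rho$. In both cases
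$$|\rho-\min\{t/2,0\}|\le2F.$$
This proves the formula for $U_{ij}$. The same argument for $v_i$, together with (2.4), proves the formula for $V_i$.

If $z_i+j\ge1/2$, then $|\rho|\le2F$ and $u=t-2\rho\ge D_j/4\ge1$. Hence $|\rho|\le\varphi'_\mu(u)+\epsilon=O(D_j^{p-1})+\epsilon$. By (2.4), $U_{ij}=O(D_j^p+\epsilon d)=O(\theta^2E)$. ∎

**Lemma 2.4.** *We have $z\in[-1/2,3/2]^n$.*

*Proof.* Suppose that the largest entry $z_i$ exceeds $3/2$. Then $y_i>0$. Since $z\ge-\Theta^2\mathbf 1$, we have $\|z\|_\infty\le\Theta^2z_i$, and so $Q_i=O(E\Theta^2z_i)$. Lemma 2.3 and $\varphi_\mu'\ge0$ give
$$\Gamma_i\ge z_i\big(D_0^2/6-O(E\Theta^2)\big).$$
By (2.4) this exceeds $\epsilon d$, contrary to (2.7). Thus $z\le\frac32\mathbf 1$, and $Q_i=O(E\Theta^2)$ for every $i$.

Now suppose that $z_i<-1/2$ for some $i$. Let $j$ be the largest index in $\{0,\dots,J-1\}$ with $z_i+j<-1/2$. Lemma 2.3 gives the following bounds on the terms of (2.6).

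- $U_{ij}\le-D_j^2/4+O(FD_j)$ and $V_i=O(\theta^2E)$.
- For every other index $l\le j+1$, $U_{il}\le O(FD_{j+1})$.
- For every index $l\ge j+2$, maximality of $j$ gives $z_i+l\ge1/2$, so $U_{il}=O(\theta^2E)$.

If $j=J-1$, then $d\varphi_\mu'(y_i)\le FD_{j+1}$. If $j<J-1$, then $z_i\ge-J$, so $y_i\ge d\Theta^2/2$ and $d\varphi'_\mu(y_i)=O(E\Theta^2)$. Adding these bounds and using (2.4), we obtain
$$\Gamma_i\le-D_j^2\big(\tfrac14-O(\theta+\theta^{2-2p})\big)<-\epsilon d.$$
This again contradicts (2.7). ∎

**Theorem 2.5.** *Fix rational $p\in(0,1)$, $\gamma>0$ and $\alpha>\alpha^*$, and let Assumption 2.1 hold. Then problem (1.4), under the normalization (1.3), is CLS-hard.*

*Proof.* Let $\bar z$ be the projection of $z$ onto $[0,1]^n$. By Lemma 2.4, Assumption 2.1 and Taylor's theorem,
$$d\varphi_\mu'(y_i)=pd^p(\Theta^2+z_i)^{p-1}+O(E/d)=E(\kappa-z_i)+O(\theta^2E).$$
Since $B^2=I+\theta M+\theta^2M^2/4$, the choice of $\beta$ gives
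$$Q_i=E\big(z_i+\theta(Mz+a)_i-\kappa\big)+O(\theta^2E).$$
Therefore
$$Q_i+d\varphi_\mu'(y_i)=\theta E(Mz+a)_i+O(\theta^2E). \tag{2.8}$$
By Lemmas 2.3 and 2.4, the other terms of (2.6) add up to $\frac12D_0^2(z_i-\bar z_i)+O(\theta^2E)$. Also $y_i>0$, so $\Gamma_i=O(\theta^2E)$ by (2.7). Dividing by $\theta E$, we find
$$(Mz+a)_i+\frac{D_0^2}{2\theta E}(z_i-\bar z_i)=O(\theta). \tag{2.9}$$

The coefficient $D_0^2/(2\theta E)$ is at least $\Theta$, so $\|z-\bar z\|_\infty=O(\theta)$. Hence (2.9) remains true with $M\bar z$ in place of $Mz$. Now $z_i-\bar z_i\ge0$ if $\bar z_i>0$, and $z_i-\bar z_i\le0$ if $\bar z_i<1$. Thus $\bar z$ satisfies (2.1) with tolerance $O(\theta)$. It suffices to take $\Theta$ of order $\max\{1,1/\delta\}$, with a large enough constant, and $\mu=\Theta^{-N}$. The reduction runs in polynomial time. ∎

## 3. A polynomial time active set method up to the threshold

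We return to the function $\varphi_\mu$ in (1.2). The input consists of rational $A$, $b$, $x^0\in\Omega$ and $\mu,\epsilon\in(0,1]$, of total length $L$. Put
$$\nu=\max\{1,\mu^{\alpha^*}/\epsilon\},\qquad F=\varphi_\mu'(\mu)=p\mu^{p-1}.$$
We will reach tolerance $\epsilon$ in time polynomial in $L$ and $\nu$. In this section $c$ and $C$ denote positive constants that depend only on $p$ and may change from line to line.

We have $t^p\le\varphi_\mu(t)\le t^p+\mu^p$. For $\sigma=t/\mu\in[0,1)$,
$$\varphi_\mu''(t)=2^{1-p}p\,\mu^{p-2}(1+\sigma^2)^{p-2}\big(1+(2p-1)\sigma^2\big)\in[c\mu^{p-2},C\mu^{p-2}]. \tag{3.1}$$

### 3.1. A majorant with limited nonconvexity

We linearize a concave part of the penalty, as in reweighted $\ell_1$ methods [4], but only a part whose slope is below the tolerance. Let $w=\lceil(2n/\epsilon)^{1/(1-p)}\rceil$ and
$$\chi(t)=(t+w)^p-p(1-p)w^p\log(t+w),\qquad\psi(t)=t^p-\chi(t).$$
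On $[0,\infty)$ we have $0<\chi'\le w^{p-1}\le\epsilon/(2n)$ and $-1\le\chi''\le0$. Hence
$$r(x)=\sum_{i=1}^n\big[\chi(x_i^0)+\chi'(x_i^0)(x_i-x_i^0)-\chi(x_i)\big]$$
is convex and nonnegative on $\Omega$, with $r(x^0)=0$ and $\|\nabla r\|\le\epsilon/2$. Define $g=f+r$ and $G=\tilde f(\cdot,\mu)+r$. Then
$$0\le f\le g\le G\le g+n\mu^p,\qquad\|\nabla_\Omega\tilde f(x,\mu)\|\le\|\nabla_\Omega G(x)\|+\epsilon/2, \tag{3.2}$$
and $\nabla G$ is Lipschitz continuous on $\Omega$ with constant $C\mu^{p-2}$. Moreover,
$$g(x)=q(x)+\sum_{i=1}^n\psi(x_i),$$
where $q$ is the sum of $\|Ax-b\|^2$ and an affine function.

For $1\le k\le4$,
$$(-1)^{k-1}\psi^{(k)}(t)=|p(p-1)\cdots(p-k+1)|\big[t^{p-k}-(t+w)^{p-k}\big]+\frac{(k-1)!\,p(1-p)w^p}{(t+w)^k}.$$
Treating $t\le w$ and $t\ge w$ separately, we obtain
$$c\,\omega(t)t^{-k}\le(-1)^{k-1}\psi^{(k)}(t)\le C\omega(t)t^{-k},\qquad\omega(t):=\min\{t,w\}^p. \tag{3.3}$$
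In particular $\psi$ is increasing, and its definition gives
$$0\le\psi(t)-\psi(0)\le\min\big\{t^p,\ w^p(1+\log(1+t))\big\}. \tag{3.4}$$

Choose an integer $R\ge(f(x^0)+1)^{1/p}$ of polynomial length. The set
$$\mathcal L=\{x\in\Omega: g(x)\le f(x^0)+1\}$$
lies in $[0,R]^n$. Minimize the convex function $q$ over this box to accuracy one, which takes polynomial time [12]. Compare the value of $g$ at the result with $g(x^0)$ to accuracy one, keeping $x^0$ in case of doubt. By (3.4), this yields a point $\bar x$ with
$$g(\bar x)\le f(x^0),\qquad g(\bar x)-\min_\Omega g\le W:=nw^p\big(3+\log(1+R)\big). \tag{3.5}$$
Since $\alpha^*p/(1-p)=2-2p$, we also have
$$w^p\mu^{2-2p}\le2(2n\nu)^{p/(1-p)}. \tag{3.6}$$
Thus $W/F^2$ is polynomially bounded in $L$ and $\nu$.

### 3.2. Descent on a face

Fix a nonempty support $S$ and regard $g$ as a function of $x\in R^S_{++}$. Its fourth derivative along every line is negative. For the unmodified $\ell_2-\ell_p$ objective, Hu et al. [13] used this sign to show that local minimizers are nondegenerate and unique in each orthant of a given support. Steps chosen according to local convexity or concavity appear in [11]. We need quantitative estimates that are uniform in the data.

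For $t>0$ let
$$g_t(x)=g(x)+t\sum_{i\in S}\log x_i.$$
The added term is concave, unlike a barrier. Call $x$ a *$t$-anchor* if $H=\nabla^2g_t(x)\succ0$ and the Newton decrement $\lambda$ of [15] satisfies
$$\lambda^2:=\nabla g_t(x)^TH^{-1}\nabla g_t(x)\le t.$$
We describe the computations in exact arithmetic and treat rounding in Remark 3.5.

**Lemma 3.1.** *Given $x\in R^S_{++}$ and $t>0$, one can either certify that $x$ is a $t$-anchor or find $x^+\ge x/2$ with $g_t(x^+)\le g_t(x)-t/(1000n)$.*

*Proof.* Let $X=\operatorname{diag}(x)$ and $H=\nabla^2g_t(x)$. For $h=Xu$ with $\|u\|\le1/2$, put $\xi(s)=g_t(x+sh)$. For $|s|\le1$,
$$\xi^{(4)}(s)\le-6t\sum_i\frac{u_i^4}{(1+su_i)^4}\le-\frac{t\|u\|^4}n.$$

Either $XHX\succeq\frac t{400n}I$, or we can find $u$ with $\|u\|=1/2$ and $h^THh\le t/(800n)$. In the second case, Taylor's theorem gives
$$\frac{\xi(1)+\xi(-1)}2-\xi(0)\le\frac t{1600n}-\frac t{384n}<-\frac t{600n}.$$

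In the first case, either $\lambda^2\le t$, so that $x$ is a $t$-anchor, or $\lambda^2\ge t/2$. If $\lambda^2\ge t/2$, let $h$ be the positive multiple of $-H^{-1}\nabla g_t(x)$ with $h^THh=t/(1600n)$. Then $\|u\|\le1/2$ and $\xi'(0)\le-t/(57n)$. The cubic terms cancel in the following average:
$$\frac{8\xi(1/2)+\xi(-1)}9-\xi(0)\le\frac{\xi'(0)}3+\frac{\xi''(0)}6<-\frac t{600n}.$$
Whenever a step is needed, one of the two trial points therefore serves as $x^+$. ∎

**Lemma 3.2.** *Let $a$ be a $t$-anchor, and let $z\in R^S_{++}$ satisfy $g_t(z)<g_t(a)-2t$. Then the ray $a+s(z-a)$, $s\ge1$, leaves $R^S_{++}$, and $g_t$ decreases along it until it does.*

*Proof.* Let $\xi(s)=g_t(a+s(z-a))$ and $\beta=\xi''(0)>0$. Then $\xi'(0)\ge-\sqrt{t\beta}$, and $\xi''$ is concave.

Suppose that $\xi'(s_1)\ge0$ for some $s_1\ge1$ in the domain of $\xi$. Let $s_0$ minimize $\xi$ on $[0,s_1]$. Then $s_0>0$, $\xi'(s_0)=0$ and $\xi''(s_0)\ge0$, also when $s_0=s_1$. Concavity gives $\xi''(s)\ge\beta(1-s/s_0)$ on $[0,s_0]$. Integrating, we get $\beta s_0/2\le-\xi'(0)\le\sqrt{t\beta}$. Since $\xi$ is convex on $[0,s_0]$,
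$$\xi(1)\ge\xi(s_0)\ge\xi(0)+s_0\xi'(0)\ge\xi(0)-2t,$$
a contradiction. Thus $\xi$ decreases for $s\ge1$.

If the ray stayed in $R^S_{++}$, then $z\ge a$, and $g\ge f$ would force $\xi(s)\to+\infty$. ∎

The next lemma provides the curvature needed to pass from $g$ to $G$. Its first assertion follows the lower bound argument of [7]. Let
$$\Sigma(y)=\operatorname{diag}\big(\omega(y_i)^{1/2}y_i^{-2}\big)_{i\in S}.$$

**Lemma 3.3.** *There are constants $\ell\in(0,1]$ and $c_1,c_2>0$, depending only on $p$, with the following property. If $y$ is a $t$-anchor, then $y\ge\ell\mathbf 1$, and one can either certify that $\nabla^2g(y)\succeq(c_1/n)\Sigma(y)$ or find $z\ge y/2$ with $g(z)\le g(y)-c_2/n$.*

*Proof.* We have $\nabla^2g(y)\succ0$, so $-\psi''(y_i)<2$. The bound $y_i\ge\ell$ follows from (3.3) and $w\ge1$.

Put $\sigma_0=\ell^{p/2}/4$. If $h^T\Sigma(y)h=\sigma_0$, then $u_i=h_i/y_i$ satisfies $|u_i|\le1/2$. Let $\xi(s)=g(y+sh)$. By (3.3) and the Cauchy–Schwarz inequality, there is $c'>0$, depending only on $p$, such that
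$$\xi^{(4)}(s)\le-c'\sum_i\omega(y_i)u_i^4\le-c'\sigma_0^2/n\qquad(|s|\le1).$$
Set $c_1=c'\sigma_0/48$. Either the stated matrix inequality holds, or we can find such an $h$ with $\xi''(0)\le2c_1\sigma_0/n$. In the latter case the average of $\xi(1)$ and $\xi(-1)$ is at most $\xi(0)-c_1\sigma_0/n$. Take $c_2=c_1\sigma_0/2$. ∎

We now combine the three lemmas. Let $\delta\in(0,1)$. Choose $\eta\in(0,1)$ so that setting to zero all entries at most $\eta$ of a point of $\mathcal L$ raises $g$ by at most $\delta/(2n)$. This is possible because $\psi$ is increasing and $q$ is Lipschitz continuous on $[0,R]^n$. Choose an integer $\Lambda\ge n\log(2R/\eta)$, and then $t_0>0$ with
$$2t_0\Lambda\le\frac\delta{2n},\qquad4t_0\Lambda\le\frac{c_2}n,\qquad\sqrt{2t_0}+\frac{t_0\sqrt n}\ell\le\delta. \tag{3.7}$$
The numbers $\log(1/\eta)$, $\Lambda$ and $\log(1/t_0)$ can be taken polynomial in $L$ and $\log(1/\delta)$. By the choice of $\Lambda$,
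$$\sum_{i\in S}\log x_i-\sum_{i\in S}\log z_i\le\Lambda\qquad\text{if } x\in\mathcal L\text{ and } z\ge\tfrac\eta2\mathbf 1. \tag{3.8}$$

A *stage* with parameter $t$ starts at a point $x\in\mathcal L$ with $x>\eta\mathbf 1$ and repeats the step of Lemma 3.1. It ends when some entry is at most $\eta$, when a $t$-anchor is certified, or after $9000n\Lambda$ steps, with these tests made in that order. In the last case we call the stage *full*. By (3.8), all points of a stage have $g\le g(x)+t\Lambda$, and a full stage ends with $g\le g(x)-8t\Lambda$.

A *jump* starts from a $t$-anchor $a\in\mathcal L$ with $a>\eta\mathbf 1$ and a point $z\ge\frac\eta2\mathbf 1$ with $g(z)\le g(a)-4t\Lambda$. Then $z\in\mathcal L$, and (3.8) gives $g_t(z)\le g_t(a)-3t\Lambda$, so Lemma 3.2 applies. If some entry of $z$ is at most $\eta$, put $z'=z$. Otherwise follow the ray to the first point $z'$ whose smallest entry is $3\eta/4$. In both cases some entry of $z'$ is at most $\eta$, and
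$$g(z')\le g(z)+t\Lambda\le g(a)-3t\Lambda.$$

**Algorithm 3.1** One pass on a face

1. Run consecutive stages with $t=t_0,2t_0,4t_0,\dots$ until one is not full.
2. While the last stage ended at a $t$-anchor $a$ with $t>t_0$, run a stage with parameter $t/2$ from $a$. If it is full, jump from $a$ through its last point.
3. At a $t_0$-anchor $y$, apply Lemma 3.3. Return $y$ if the matrix inequality is certified. Otherwise jump from $y$ through the point $z$ found there.

The pass stops at once if a stage or a jump produces an entry at most $\eta$.

**Proposition 3.4.** *Given $x\in\Omega$ with $g(x)\le f(x^0)$ and $\delta\in(0,1)$, one can compute, in time polynomial in $L$, the length of $x$ and $\log(1/\delta)$, a point $y\in\Omega$ with support $S$ such that*
$$g(y)\le g(x)+\delta,\quad y_S\ge\ell\mathbf 1,\quad\|\nabla_Sg(y)\|\le\delta,\quad\nabla^2_{SS}g(y)\succeq\frac{c_1}n\Sigma(y). \tag{3.9}$$

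*Proof.* Alternately set all entries at most $\eta$ to zero and run Algorithm 3.1 on the remaining support. Stop when the support is empty or step 3 returns a point. Every pass that does not return a point is followed by a reduction of the support. So there are at most $n$ passes and $n$ reductions.

Consider a pass with initial value $g_0$, and let $T$ be the parameter of the last stage in step 1. Any stage of step 1 with $t>t_0$ follows a full stage, so it starts with $g\le g_0-4t\Lambda$. The stages with parameters $T,T/2,\dots$ together raise $g$ by at most $2T\Lambda$. The jumps are admissible, by the decrease in a full stage and by (3.7), and they end below their anchors. By induction, all points of the pass satisfy
$$g\le g_0+2t_0\Lambda\le g_0+\delta/(2n).$$
The total increase over all passes and reductions is thus at most $\delta$, and all points stay in $\mathcal L$.

Since $g\ge0$, we have $T\le f(x^0)+1$. A pass has at most $2\log_2(T/t_0)+1$ stages, so the number of steps is polynomial.

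At a returned point, $0\prec\nabla^2g_{t_0}(y)\preceq2I$, and hence $\|\nabla g_{t_0}(y)\|^2\le2t_0$. The gradient bound in (3.9) follows from (3.7), and Lemma 3.3 gives the remaining assertions. ∎

*Remark 3.5.* Polynomially many bits suffice for these computations. All trial points lie in $[\eta/2,2R]^S$, and $t_0\le t\le f(x^0)+1$. On this range the derivatives of $g_t$ of order at most three are bounded by $2^{\mathrm{poly}}$ and can be evaluated to polynomially many bits. The same holds for $\Sigma$, for $\Sigma^{-1}$, and for $H^{-1}$ whenever Lemma 3.1 uses it. Each test of an eigenvalue or a decrement chooses between two alternatives that overlap by a factor of two. The decreases in Lemmas 3.1 and 3.3 and in a jump hold with a margin of at least $ct_0/n$. We may therefore round every new point upward to one fixed grid of mesh $2^{-\mathrm{poly}(L,\log(1/\delta))}$. In particular, lengths do not grow when Proposition 3.4 is applied repeatedly.

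### 3.3. Complexity analysis

From now on $\delta=\mu/(2R)$. The next lemma shows that if no zero variable of $y$ is pulled strongly into the interior, then $y$ is near a stationary point of $G$.

**Lemma 3.6.** *For every sufficiently small constant $c_3>0$, depending only on $p$, the following holds. Suppose that*
$$n^3w^{p/2}\mu\le c_3. \tag{3.10}$$
*Let $y\in\mathcal L$, with support $S$, satisfy the last three conditions of (3.9), and let $\partial_iq(y)\ge-F/2$ for all $i\notin S$. Then one can compute in polynomial time a rational $x\in\Omega$ with $\|\nabla_\Omega G(x)\|\le\epsilon/2$ and $G(x)\le G(y)+\delta$.*

*Proof.* Let $Z$ be the complement of $S$. Put $H=\nabla^2_{SS}g(y)$, $\|v\|_H=(v^THv)^{1/2}$, $\omega_i=\omega(y_i)$ and $m=nw^{p/2}$. By (3.3) and (3.9),
$$2A_S^TA_S=H+\operatorname{diag}(-\psi''(y_i))\preceq H+Cw^{p/2}\Sigma(y)\preceq CmH,\qquad H\succeq\frac c{nR^2}I.$$
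Hence there is a constant $C_1$ such that, for all $v\in R^S$,
$$\|A_Sv\|\le C_1\sqrt m\,\|v\|_H,\qquad|\nabla_Sg(y)^Tv|\le C_1\sqrt n\,\mu\|v\|_H. \tag{3.11}$$
Define $\rho=12C_1\sqrt{nm}\,\mu$ and
$$K=\{x:\ \|x_S-y_S\|_H\le2\rho,\ \ 0\le x_Z\le\mu\mathbf 1\}.$$
By (3.10), $\sqrt m\,\rho\le Cc_3/n$ and $\mu\le c_3$.

We first show that $G$ is strongly convex on $K$. For $x\in K$ and $i\in S$, put $u_i=(x_i-y_i)/y_i$. Then (3.9) gives $\omega_i^{1/2}u_i^2\le Cn\rho^2$, so
$$\omega_i^{1/2}|u_i|\le C\sqrt m\,\rho\le Cc_3/n.$$
Since $\omega_i\ge\ell^p$, for small $c_3$ we get $|u_i|\le1/2$ and $x_i\ge\ell/2>\mu$. By (3.3),
$$|\psi''(x_i)-\psi''(y_i)|\le C\omega_i|u_i|y_i^{-2}\le\frac{c_1}{2n}\Sigma(y)_{ii}.$$
Thus $\nabla^2_{SS}G\succeq H/2$ on $K$. In the interior of $K$, (3.1) and the convexity of $r$ give $\nabla^2_{ZZ}G\succeq c\mu^{p-2}I$. In a direction $(v,z)\in R^S\times R^Z$, the mixed term of the Hessian form is bounded in absolute value by
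$$4\|A_Sv\|\,\|z\|\le\tfrac14\|v\|_H^2+16C_1^2m\|z\|^2.$$
As $m\le c_3\mu^{p-2}$, the function $G$ is strongly convex on $K$, with modulus at least $c/(nR^2)$.

Let $\hat x$ minimize $G$ on $K$, and put $v=\hat x_S-y_S$. We have
$$\nabla_SG(y_S,\hat x_Z)=\nabla_Sg(y)+2A_S^TA_Z\hat x_Z.$$
Therefore (3.11) yields
$$0\ge G(\hat x)-G(y_S,\hat x_Z)\ge\tfrac14\|v\|_H^2-3C_1\sqrt{nm}\,\mu\|v\|_H.$$
So $\|v\|_H\le\rho$, and the first constraint of $K$ is inactive. Next, for small $c_3$,
$$\|\nabla q(\hat x)-\nabla q(y)\|\le2C_1\sqrt m\,\rho+2\sqrt n\,\mu\le1.$$
If $\hat x_i=\mu$ for some $i\in Z$, then
$$\partial_iG(\hat x)=\partial_iq(\hat x)-\chi'(\mu)+F\ge F/2-2>0,$$
which contradicts minimality. Hence only the constraints $x_Z\ge0$ can be active, and $\nabla_\Omega G(\hat x)=0$. Also $G(\hat x)\le G(y)$, because $y\in K$.

The set $K$ contains a ball of radius $2^{-\mathrm{poly}}$ and lies in one of radius $2^{\mathrm{poly}}$. By strong convexity, the ellipsoid method [12] finds a rational $x'$ with $\|x'-\hat x\|_\infty\le\beta$ in time polynomial in the lengths of the data and $\log(1/\beta)$. Obtain $x$ by setting all entries of $x'$ that are at most $\beta$ to zero. Then $\|x-\hat x\|_\infty\le2\beta$, and $x_i=0$ whenever $\hat x_i=0$. Consequently
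$$\|\nabla_\Omega G(x)\|\le\|\nabla G(x)-\nabla G(\hat x)\|\le C\mu^{p-2}\sqrt n\,\beta.$$
A choice $\beta=2^{-\mathrm{poly}}$ gives both conclusions. ∎

Fix a rational $c_3$ for which Lemma 3.6 holds and for which $\mu\le c_3$ implies
$$-\frac{F^2}{64}+\Big(\frac F8\Big)^p+2\le-\frac{F^2}{100}. \tag{3.12}$$

**Algorithm 3.2** An active set method for the smoothed problem

1. Compute $\bar x$ satisfying (3.5), and set $x=\bar x$.
2. If (3.10) fails, run the projected gradient method on $G$ from $x$ until $\|\nabla_\Omega G\|\le\epsilon/2$ is certified, and return the result.
3. Compute $y$ from $x$ by Proposition 3.4.
4. Either certify that $\partial_iq(y)\ge-F/2$ whenever $y_i=0$, or find $i$ with $y_i=0$ and $\partial_iq(y)\le-F/4$.
5. In the first case, return the point given by Lemma 3.6. In the second, obtain $x$ from $y$ by setting its $i$th entry to $F/8$, and go to step 3.

**Theorem 3.7.** *Fix a rational $p\in(0,1)$, and let (1.2) and (1.3) hold. Given rational $A$, $b$, $x^0\in\Omega$ and $\mu,\epsilon\in(0,1]$, Algorithm 3.2 returns a rational $x\in\Omega$ with*
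$$\|\nabla_\Omega\tilde f(x,\mu)\|\le\epsilon,\qquad\tilde f(x,\mu)\le f(x^0)+(n+1)\mu^p, \tag{3.13}$$
*in time polynomial in the input length and $\max\{1,\mu^{\alpha^*}/\epsilon\}$. In particular, (1.4) is solvable in polynomial time for fixed rational $\gamma>0$ and $0<\alpha\le\alpha^*$.*

*Proof.* Suppose first that (3.10) holds. Since $\|A\|\le1$, releasing a variable in step 5 changes $q$ by at most $-F^2/32+F^2/64$. By (3.4), it raises $\sum_i\psi(x_i)$ by at most $(F/8)^p$. Step 3 and the rounding of $F/8$ each raise $g$ by at most one. By (3.12), every complete round lowers $g$ by at least $F^2/100$.

Thus Proposition 3.4 is always applicable, and there are at most $1+100W/F^2$ rounds. By (3.6), this number is polynomial in $L$ and $\nu$. The output satisfies $\|\nabla_\Omega G(x)\|\le\epsilon/2$ and $G(x)\le f(x^0)+n\mu^p+2\delta$. Now (3.13) follows from (3.2) and $\tilde f\le G$.

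Suppose next that (3.10) fails. Then
$$\mu^{-p}<c_3^{-1}n^3w^{p/2}\mu^{1-p},$$
so (3.6) bounds $1/\mu$ polynomially in $n$ and $\nu$. Hence $1/\epsilon\le\nu\mu^{-\alpha^*}$, $w$ and $W$ are polynomially bounded in $L$ and $\nu$. Let $L_G\le C\mu^{p-2}$ be an integer Lipschitz constant of $\nabla G$. A projected gradient step with step size $1/L_G$ satisfies
$$\|\nabla_\Omega G(x^+)\|\le2L_G\|x^+-x\|,\qquad G(x^+)\le G(x)-\tfrac12L_G\|x^+-x\|^2.$$
Since $G(\bar x)-\min_\Omega G\le W+n$, we reach $L_G\|x^+-x\|\le\epsilon/8$ within $O(L_G(W+n)/\epsilon^2)$ steps. At that point $\|\nabla_\Omega G(x^+)\|\le\epsilon/4$ and $G(x^+)\le f(x^0)+n\mu^p$. These margins allow the gradients to be rounded to polynomially many bits, and (3.13) follows.

For the last assertion, take $x^0=0$ and a rational $\epsilon$ between $\frac12\min\{1,\gamma\mu^\alpha\}$ and $\min\{1,\gamma\mu^\alpha\}$. Then $\nu\le2\max\{1,1/\gamma\}$. ∎

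## 4. Consequences for the smoothing method

In a smoothing method, each subproblem starts from the solution of the previous one. This does not move the threshold.

**Corollary 4.1.** *Fix rational $p,\zeta\in(0,1)$, $\mu_0\in(0,1]$ and $\alpha,\gamma>0$. Let (1.2) and (1.3) hold, and put $\mu_k=\zeta^k\mu_0$. Given $A$, $b$, $x^0\in\Omega$ and an integer $k$ in unary, consider the task of computing $x^1,\dots,x^k\in\Omega$ with*
$$\|\nabla_\Omega\tilde f(x^{j+1},\mu_j)\|\le\gamma\mu_j^\alpha\qquad(0\le j<k).$$

*(i) If $\alpha\le\alpha^*$, the task can be done in polynomial time. The points can be taken from one bounded sequence whose accumulation points are limiting stationary points of (1.1).*

*(ii) If $\alpha>\alpha^*$, the task is CLS-hard.*

*For $\alpha=1$, case (i) occurs when $p\le1/2$ and case (ii) when $p>1/2$.*

*Proof.* For (i), apply Theorem 3.7 from $x^j$ with a tolerance $\epsilon_j$ between one quarter and one half of $\min\{1,\gamma\mu_j^\alpha\}$. Round the output downward, so finely that $\tilde f$ changes by at most $\mu_j^p$ and its gradient by at most $\epsilon_j$. Zero entries stay zero, so the required inequality holds. Moreover,
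$$f(x^{j+1})\le f(x^j)+(n+2)\mu_j^p.$$
The increments are summable. Hence the sequence is bounded, and polynomially many bits in $j$ and the original input length suffice for $x^j$.

At an accumulation point $x^*$, the partial derivatives of $f$ vanish on the support. The limiting subdifferential of $|t|^p$ at zero is the whole real line, so $0\in\partial f(x^*)$. This is the conclusion of Theorem 3.7 of [17].

For (ii), use the instance (2.5) with $\Theta\ge1/\zeta$ and $\Theta^{-N}\le\mu_0$. Some $\mu_j$ with $j=O(\log\Theta)$ lies in the interval (2.3). The proof of Theorem 2.5 recovers a solution of (2.1) from $x^{j+1}$.

Finally, $\alpha^*-1=(1-2p)(2-p)/p$, which is nonnegative exactly when $p\le1/2$. ∎

*Remark 4.2.* For $\alpha=1$, the hardness does not depend on $b$ being large. Replacing $(x,b,\tau,\mu)$ by $(\sigma x,\sigma b,\sigma^{2-p}\tau,\sigma\mu)$ in (1.2) multiplies both sides of (1.4) by $\sigma$. Take for $\sigma$ a small power of two such that $\sigma^{2-p}$ is rational. For $p>1/2$, the rule of [17] is then CLS-hard to meet on instances with $\|A\|,\|b\|,\tau\le1$, where $\tau$ is part of the input.

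*Remark 4.3.* The tractable range disappears if the orthant is replaced by an arbitrary box given in the input. Keep only the variables $y$ and the first term of (2.5), and let the feasible set be $\{y:0\le z\le\mathbf 1\}$. Take $P=2$, $\mu=\Theta^{-N}$, and $N$ satisfying the second inequality in (2.2). Then $\|A\|\le1$, $\epsilon d=O(\theta^2E)$, and (2.8) holds on the whole box. A point whose projected gradient on the box has norm at most $\gamma\mu^\alpha$ therefore satisfies (2.1) with tolerance $O(\theta)$. So this problem is CLS-hard for all fixed rational $p\in(0,1)$ and $\alpha,\gamma>0$.

## 5. Concluding remarks

For the normalized nonnegative $\ell_2-\ell_p$ model with the smoothing (1.2), the tolerance $\gamma\mu^\alpha$ can be reached in polynomial time up to and including $\alpha=2(1-p)^2/p$. It cannot be reached in polynomial time for any larger exponent, unless all of CLS is solvable in polynomial time. In this sense the rule of Zhang and Chen can be tightened for $p<1/2$, has the best possible exponent at $p=1/2$, and is too strict for $p>1/2$.

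These statements concern worst-case bit complexity, so they are consistent with the known bounds that are polynomial in $1/\mu$ and the magnitude of the data. The upper bound is proved for Algorithm 3.2, which is designed for the analysis, and not for the inner solver of [17]. Corollary 4.1(ii) concerns geometric schedules, and does not exclude a method that uses the data to skip the interval (2.3).
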